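\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.9in,textheight=8.4in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\e{\epsilon}
\def\ve{\varepsilon}
\def\bS{\mathbf{S}}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\bc{\bar{c}}
\def\ly{\underline{y}}
\def\uy{\bar{y}}
\title{Monotonicity and Nonmonotonicity of Optimal Reorder Points in the Discount Factor for Periodic-Review Inventory Models with Convex Costs and Backorders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{This paper studies how optimal reorder points depend on the discount factor $\a\in[0,1)$ in the periodic-review model with a fixed ordering cost, convex holding/backordering costs, i.i.d.\ demand, and real inventory levels. A single critical discount factor is known to decide whether it ever pays to order. We ask whether each inventory level has a critical discount factor of its own, that is, whether the reorder point is nondecreasing in $\a$. This is true for all models if and only if the horizon $N$ is $1$, $2$, or $\infty$. For every finite $N\ge3$ and every $\a_0\in(0,1)$, on an interval around $\a_0$ with length of order $\a_0^N/N$, the reorder point can be any prescribed $C^2$ function of $\a$, up to a shift and a positive scale factor. This happens even with linear holding and backordering costs and bounded demand. The length of the interval is optimal up to a factor of order $N$. Indeed, in every model the $N$-horizon reorder point lies between the infinite-horizon reorder points for the discount factors $\a\pm20\a^{N-1}/(1-\a)^3$, provided that these belong to $[0,1)$.}
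\end{abstract}

\noindent\textbf{Keywords:} inventory control, $(s,S)$ policy, reorder point, discount factor, finite horizon.

\section{Introduction}

In the periodic-review inventory model with a fixed ordering cost, an optimal policy orders when the inventory level is below a reorder point. An order is paid for immediately, and part of its benefit comes later. One therefore expects a larger discount factor to lead to a higher reorder point. This paper determines to what extent this expectation is correct.

The optimality of $(s,S)$ policies goes back to Scarf \cite{Sc} for finite horizons and to Iglehart \cite{Ig} for the infinite horizon. Other proofs and extensions were given by Veinott and Wagner \cite{VW}, Veinott \cite{Ve}, Zheng \cite{Zh}, and Feinberg and Lewis \cite{FLe}. Feinberg and Liang \cite{FL} removed the customary assumption that backorders are expensive. They found a critical discount factor $\a^*$ such that never ordering is optimal for $\a\le\a^*$. For $\a>\a^*$, orders are placed at all sufficiently low inventory levels as soon as the horizon exceeds a number $N_\a$, which is nonincreasing in $\a$. Thus, for every horizon, the answer to the question ``does it pay to order at \emph{some} inventory level?'' changes at most once as $\a$ grows.

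Less is known about the decision at a \emph{given} inventory level. Limit points of finite-horizon thresholds are optimal for the infinite horizon \cite{FLe,FL,Ig}, and infinite-horizon reorder points converge as $\a\uparrow1$ \cite{FL2}. Turnpike theorems were proved by Shapiro \cite{Sh} for finite Markov decision processes and by Hordijk and Tijms \cite{HT} for undiscounted inventory models with discrete demand. Lewis and Paul \cite{LP} studied how turnpike horizons depend on the discount factor. In these results the required horizon depends on the data of the problem.

This paper shows how far the description in \cite{FL} can be refined to individual inventory levels. For the horizons $N=1,2,\infty$ the reorder point is nondecreasing in $\a\in[0,1)$, so each level has a critical discount factor (Theorem~\ref{thm:mono}). For every other horizon the refinement fails near every $\a_0\in(0,1)$. On an interval with length of order $\a_0^N/N$, the reorder point of a suitable model has any prescribed $C^2$ shape (Theorem~\ref{thm:shape}). In particular, the discount factors in this interval at which a given level calls for an order can form any open set. Finally, the failure is confined to intervals with length of order $\a^N$. For the reorder point, truncating the horizon is equivalent to at most an exponentially small change of the discount factor, and the bound involves neither the costs nor the demand distribution (Theorem~\ref{thm:window}).

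Theorems~\ref{thm:window} and~\ref{thm:shape} are the main results. The infinite-horizon part of Theorem~\ref{thm:mono} is a short consequence of the classical renewal representation of $(s,S)$ costs \cite{VW,Zh}, and it parallels the monotonicity of the Gittins index in the discount factor; see Kelly \cite{Ke}. The proof of Theorem~\ref{thm:window} uses Veinott's \cite{Ve} inequality \eqref{eq:veinott} and the standard propagation of upper and lower bounds by value iteration; see MacQueen \cite{Ma}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:known} recalls the results of \cite{FL}. Section~\ref{sec:mono} proves the exact and approximate monotonicity of reorder points. Section~\ref{sec:non} constructs the examples.

\section{Model definition}\label{sec:model}

Inventory levels are real numbers, orders are delivered at once, and unmet demand is backlogged. A \emph{model} consists of the following objects:
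\begin{enumerate}
\item a fixed ordering cost $K>0$ and a unit ordering cost $\bc>0$;
\item a convex holding/backordering cost $h:\R\to[0,\infty)$ with $h(x)\to\infty$ as $|x|\to\infty$;
\item i.i.d.\ demands $D_1,D_2,\ldots$ distributed as $D\ge0$, where $0<\E[D]<\infty$ and $\E[h(x-D)]<\infty$ for all $x$.
\end{enumerate}
The discount factor $\a\in[0,1)$ is not a part of the model. Let $\bS_0:=0$ and $\bS_j:=D_1+\cdots+D_j$. We write $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$.

Raising the inventory level from $x$ to $y\ge x$ results in the one-step cost $KI_{\{y>x\}}+\bc(y-x)+\E[h(y-D)]$ and in the next level $y-D$. The minimal expected discounted costs for $t$ periods satisfy $v_{0,\a}=0$ and
\begin{align}
G_{t,\a}(y)&:=\bc y+\E[h(y-D)]+\a\E[v_{t,\a}(y-D)],\label{eq:G}\\
v_{t+1,\a}(x)&=\min\Big\{G_{t,\a}(x),\,K+\inf_{y\ge x}G_{t,\a}(y)\Big\}-\bc x.\label{eq:v}
\end{align}
The infinite-horizon functions $v_\a$ and $G_\a$ satisfy the same equations without time indices \cite{FLe}. We also use the convex functions
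\[
\Lambda_\a(y):=\E[h(y-D)]+(1-\a)\bc y .
\]

\section{Known structure of optimal policies}\label{sec:known}

Define
\[
k_h:=-\lim_{x\to-\infty}\frac{h(x)}x,\qquad \a^*:=1-\frac{k_h}{\bc},\qquad
N_\a:=\inf\Big\{t\ge0:\ k_h\sum_{i=0}^t\a^i>\bc\Big\}.
\]
The last formula is definition (4.3) of \cite{FL}, written in terms of slopes at $-\infty$.

\begin{theorem}[{\cite[Theorems 4.2, 4.4, 5.2, 5.3 and Lemmas 4.6--4.10]{FL}}]\label{thm:known}
Let $\a\in[0,1)$, and let $(G,v)$ be either $(G_{t,\a},v_{t+1,\a})$ or $(G_\a,v_\a)$. Then $G$ is continuous. If $t<N_\a$, respectively $\a\le\a^*$, then $G$ is nondecreasing, and not ordering is optimal at all levels. Otherwise, $G$ has a minimizer $S$, the number $s:=\inf\{x:G(x)\le K+G(S)\}$ is finite, and it is optimal to order up to $S$ at $x<s$ and not to order at $x\ge s$. In this case
\begin{equation}\label{eq:sS}
G(s)=K+G(S),\qquad v(x)+\bc x=G(\max\{x,s\}).
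\end{equation}
\end{theorem}

Set $s:=-\infty$ in the first case. Then, in both cases,
\begin{equation}\label{eq:order}
x<s\quad\Longleftrightarrow\quad G(x)>K+\inf_{y\ge x}G(y).
\end{equation}
We denote by $\sigma_N(\a)$ the number $s$ for $G=G_{N-1,\a}$. This is the \emph{reorder point} at the first step of the $N$-horizon problem. Similarly, $\sigma_\infty(\a)$ is the number $s$ for $G=G_\a$. By \eqref{eq:order}, ordering is strictly better than not ordering at $x$ if and only if $x<\sigma_N(\a)$.

\section{Monotonicity of reorder points}\label{sec:mono}

This section shows that reorder points are monotone in $\a$ for three horizons and nearly monotone for long finite horizons.

\begin{theorem}\label{thm:mono}
In every model the functions $\sigma_1$, $\sigma_2$, and $\sigma_\infty$ are nondecreasing on $[0,1)$. The function $\sigma_\infty$ is strictly increasing where it is finite.
\end{theorem}

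For the infinite horizon, each level $x$ therefore has the critical discount factor $\a^*(x):=\inf\{\a\in[0,1):x<\sigma_\infty(\a)\}$, where $\inf\emptyset:=1$. It tends to $\max\{\a^*,0\}$ as $x\to-\infty$.

\begin{theorem}\label{thm:window}
Let $\a\in(0,1)$, $N=1,2,\ldots$, and
\[
w=w_N(\a):=\frac{20\,\a^{N-1}}{(1-\a)^3}.
\]
The following statements hold in every model:
\begin{enumerate}[(i)]
\item if $\a-w\ge0$, then $\sigma_\infty(\a-w)\le\sigma_N(\a)$;
\item if $\a+w<1$, then $\sigma_N(\a)\le\sigma_\infty(\a+w)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\a$, the order $\a^N$ cannot be improved. If $k_h/\bc=(1-\a)/(1-\a^N)$, then $\sigma_N(\a)=-\infty$ and $\a-\a^*>(1-\a)\a^N$. So statement (i) fails with $w=(1-\a)\a^N$.
\end{remark}

Table~\ref{tab} summarizes these theorems together with the result of Section~\ref{sec:non}.

\begin{table}[ht]
\centering
\caption{The reorder point as a function of the discount factor.}\label{tab}
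\begin{tabular}{|l|l|l|}
\hline
Horizon & In every model & In some models\\ \hline
$N=1,2,\infty$ & nondecreasing & \\ \hline
$3\le N<\infty$ & nondecreasing up to shifts & any $C^2$ shape on an interval\\
 & of $\a$ of order $\a^N$ & with length of order $\a^N/N$\\ \hline
\end{tabular}
\end{table}

The proofs rely on two lemmas. For $x\in\R$ and $\a\in[0,1)$ define
\begin{gather*}
r_{x,\a}(y):=(\Lambda_\a(x)-\Lambda_\a(y))^+I_{\{y>x\}},\\
U_{x,\a}(y):=\sum_{j=0}^\infty\a^j\E[r_{x,\a}(y-\bS_j)],\qquad J(x,\a):=\sup_yU_{x,\a}(y).
\end{gather*}
The function $r_{x,\a}(y)$ is bounded in $y$ and nondecreasing in $\a$.

\begin{lemma}\label{lm:renewal}
Let $\a\in[0,1)$, $\a>\a^*$, $s=\sigma_\infty(\a)$, and let $S$ minimize $G_\a$. Then
\[
J(s,\a)=U_{s,\a}(S)=K,\qquad \Lambda_\a(s)-\Lambda_\a(S)\ge(1-\a)K .
\]
In addition, $J(x,\a)>K$ for $x<s$, and $J(x,\a)<K$ for $x>s$.
\end{lemma}

\begin{proof}
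Let $\ell:=\Lambda_\a(s)-\Lambda_\a$ and $u(y):=G_\a(s)-G_\a(\max\{y,s\})$. By \eqref{eq:G} and \eqref{eq:sS}, $u=0$ on $(-\infty,s]$, $\max u=u(S)=K$, and $u(y)=\ell(y)+\a\E[u(y-D)]$ for $y\ge s$. Hence $\ell(S)\ge(1-\a)K$, and $\{\ell>0\}$ is a bounded interval $(s,z)$ containing $S$. On $(-\infty,z]$ the functions $u$ and $U_{s,\a}$ are bounded solutions of the equation $f=r_{s,\a}+\a\E[f(\cdot-D)]$, so they coincide there. For $y>z$ we have $U_{s,\a}(y)\le\a J(s,\a)$. Therefore $J(s,\a)=U_{s,\a}(S)=K$.

If $x<s$, then $\Lambda_\a(x)>\Lambda_\a(s)$ by convexity. Thus $r_{x,\a}\ge r_{s,\a}$, with strict inequality at $S$, and $J(x,\a)>K$. Let $x>s$ and $J(x,\a)>0$. Then $\Lambda_\a(y)<\Lambda_\a(x)$ for some $y>x$, so $\ell(x)>0$. Since $r_{s,\a}\le K$,
\[
r_{x,\a}\le(r_{s,\a}-\ell(x))^+\le(1-\ell(x)/K)\,r_{s,\a},
\]
and $J(x,\a)<K$.
\end{proof}

The second lemma compares the finite-horizon problem for a discount factor $\a\in(0,1)$ with the infinite-horizon problem for a discount factor $\beta\in[0,\a]$, where $\beta>\a^*$. Let $s:=\sigma_\infty(\beta)$, let $S$ minimize $G_\beta$, and put
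\begin{gather*}
a:=1-\a,\qquad Q:=S-s,\qquad U:=U_{s,\beta},\\
M:=\bc Q+\E[U(S-D)]>0,\qquad \ell_\gamma:=\Lambda_\gamma(s)-\Lambda_\gamma .
\end{gather*}
The functions $\ell_\gamma(y)=\ell_0(y)+\gamma\bc(y-s)$ are concave and vanish at $s$. By Lemma~\ref{lm:renewal}, $\ell_\a(S)\ge\ell_\beta(S)\ge(1-\beta)K$, so $\ell_\a$ and $\ell_\beta$ increase on $(-\infty,s]$. Moreover, $0\le U\le K=U(S)$, $U=0$ on $(-\infty,s]$, and
\begin{equation}\label{eq:U}
U\ge\ell_\beta+\beta\E[U(\cdot-D)]\quad\text{on }\R,\quad\text{with equality on }[s,S].
\end{equation}
In particular, for all $\gamma$,
\begin{equation}\label{eq:margin}
\ell_\gamma(S)+\gamma\E[U(S-D)]=K+(\gamma-\beta)M .
\end{equation}
We also have
\begin{equation}\label{eq:quasi}
(1-\beta)U(y')\le U(y),\qquad y'\le y\le S .
\end{equation}
This is trivial for $y\le s$. Let $y>s$. If $\ell_\beta$ is nondecreasing on $[s,y]$, then $(1-\beta)U(y')\le\ell_\beta(y)$ by the definition of $U$. Otherwise, concavity gives $\ell_\beta(y)\ge\ell_\beta(S)\ge(1-\beta)K\ge(1-\beta)U(y')$. In both cases \eqref{eq:quasi} follows from $\ell_\beta\le U$.

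For a constant $b$, let $V_0(y):=b-\bc y$ and
\begin{equation}\label{eq:WV}
W_t:=\ell_\a+\a\E[V_{t-1}(\cdot-D)],\qquad
V_t(y):=\max\Big\{W_t(y),\,\sup_{z\ge y}W_t(z)-K\Big\}.
\end{equation}
By \eqref{eq:G} and \eqref{eq:v}, the function $W_t+G_{t-1,\a}$ is constant. Changing $b$ shifts $W_t$ and $V_t$ by a constant. For $y\le z$, formula \eqref{eq:WV} gives
\begin{equation}\label{eq:veinott}
V_t(z)\le V_t(y)+K,\qquad W_t(z)-W_t(y)\le\ell_\a(z)-\ell_\a(y)+\a K .
\end{equation}
We need two more properties of the passage from $W_t$ to $V_t$.
\begin{enumerate}[(P1)]
\item Let $c_0,c_1\ge0$. If $W_t(y)\ge W_t(y')-c_0-c_1(y-y')$ for all $y'\le y\le y_0$, then the same is true for $V_t$. This follows by splitting the supremum in $V_t(y')$ at $z=y$.
\item Let $\bar S>S$ be the largest $y$ with $\ell_\a(y)\ge\ell_\a(S)-K$. For $y\le\bar S$ the supremum in \eqref{eq:WV} can be restricted to $z\le\bar S$. Indeed, if $z>\bar S$, then \eqref{eq:veinott} gives $W_t(z)\le W_t(S)$, and $W_t(z)-K\le W_t(y)$ for $y\in[S,\bar S]$.
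\end{enumerate}
By \eqref{eq:margin}, $\ell_\a(S)\ge\ell_0(S)=K-\beta M$. Since also $\ell_\a(S)>0$, concavity yields
\begin{equation}\label{eq:ell}
\ell_\a\ge-\min\{K,M\}\quad\text{on }[s,\bar S].
\end{equation}

\begin{lemma}\label{lm:bounds}
Let $\ve_t:=5M\a^{t-1}/a$. The constant $b$ and an integer $n\ge1$ can be chosen so that, for all $t\ge n$:
\begin{enumerate}[(i)]
\item $V_t$ is nondecreasing on $(-\infty,s]$;
\item $V_t\ge U-\ve_t$ on $(-\infty,S]$;
\item $V_{t+1}\ge V_t-\ve_t$ on $(-\infty,\bar S]$;
\item if $\beta=\a$, then $V_t\le U+\ve_t$ on $\R$.
\end{enumerate}
In addition, $\a^{n-1}\ge\a-\beta$, and $\ve_n\ge K$ if $n>1$.
\end{lemma}

\begin{proof}
Each of the four statements passes from $t$ to $t+1$. For (i) this follows from (P1), and for (iii) from (P2). If (ii) holds for $t$, then $W_{t+1}\ge U-\ve_{t+1}$ on $[s,S]$ by \eqref{eq:U}, and $V_{t+1}(y)\ge W_{t+1}(S)-K\ge-\ve_{t+1}$ for $y<s$. For (iv) we use \eqref{eq:U} and $0\le U\le K$. It remains to choose $b$ and $n$ so that the statements hold for $t=n$.

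\emph{Case 1: $M<K$.} Take $n=1$ and choose $b$ so that $W_1=\ell_0$. Since $\ell_0(S)=K-\beta M>0$, the function $\ell_0$ increases on $(-\infty,s]$, and (P1) gives (i). We have $\ell_0\le U$ on $\R$. Hence $V_1\le U$, which gives (iv).

For $y\le s$ we have $V_1(y)\ge\ell_0(S)-K\ge-M$. For $y\in[s,S]$, by \eqref{eq:U} and \eqref{eq:quasi},
\[
V_1(y)\ge\ell_0(y)=U(y)-\beta\big(\bc(y-s)+\E[U(y-D)]\big)\ge U(y)-M/a .
\]
This proves (ii).

Let $y\in[s,\bar S]$. Then $W_2(y)-W_1(y)=\a\E[\bc(y-s)+V_1(y-D)]$. The expression in brackets is at least $-M$. For $y-D\le s$ this was just shown. For $y-D>s$ the expression is at least $\ell_\a(y-D)$, and \eqref{eq:ell} applies. By (P2), $V_2\ge V_1-M$ on $[s,\bar S]$. For $y<s$ we have $V_1(y)\le0$ and $V_2(y)\ge W_2(S)-K\ge-2M$. This proves (iii).

\emph{Case 2: $M\ge K$.} The slopes of $\ell_\a$ on $(-\infty,s]$ are at least
\[
k:=\ell_\a(S)/Q\ge\max\{aK/Q,\,(\a-\beta)\bc\}.
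\]
Let $m_t:=k/a-\a^t(\bc+k/a)$, so that $m_0=-\bc$ and $m_{t+1}=k+\a m_t$. Let $n$ be the first index with $m_n\ge0$. By (P1) and induction, for $t\le n$ the difference quotients of $V_t$ on $(-\infty,s]$ are at least $\min\{m_t,0\}$. This gives (i). Since $m_{n-1}<0$,
\[
\a^{n-1}>\frac k{k+a\bc}\ge\max\Big\{\frac K{K+\bc Q},\,\frac{\a-\beta}{1-\beta}\Big\}.
\]
Thus $\a^{n-1}\ge\a-\beta$ and $K\le2M\a^{n-1}$. In particular, $2K\le\ve_n$.

Choose $b$ so that $V_n(s)=0$. By (i) and \eqref{eq:veinott}, $-K\le V_n\le0$ on $(-\infty,s]$ and $V_n\le K$ on $\R$. This gives (iv).

For $y'\le y\le S$ we have $\ell_\a(y)-\ell_\a(y')\ge\ell_\beta(y)-\ell_\beta(y')\ge-K$. By (P1) and induction, $V_t(y)\ge V_t(y')-K/a-\a^t\bc(y-y')$ for such $y',y$. Taking $y'=s$, we obtain $V_n\ge-K/a-\a^nM$ on $[s,S]$. Hence $V_n-U\ge-2K/a-\a^nM\ge-\ve_n$ on $(-\infty,S]$, which is (ii).

Finally, \eqref{eq:veinott} and $V_n\le K$ imply
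\[
V_{n+1}\ge\ell_\a+\a(V_n-K)\ge\ell_\a+V_n-K .
\]
By \eqref{eq:ell}, $V_{n+1}\ge V_n-2K$ on $[s,\bar S]$. For $y<s$ we have $V_{n+1}(y)\ge V_{n+1}(s)-K\ge-2K\ge V_n(y)-2K$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Let $\a>\a^*$, $\a<\gamma<1$, and let $s,S$ be as in Lemma~\ref{lm:renewal}. Then $r_{s,\gamma}\ge r_{s,\a}$, with strict inequality at $S$. Hence $J(s,\gamma)>K$, and $s<\sigma_\infty(\gamma)$ by the same lemma.

The functions $G_0:=G_{0,\a}$ and $v_1:=v_{1,\a}$ do not depend on $\a$, so $\sigma_1$ is constant. By \eqref{eq:order}, $x<\sigma_2(\a)$ if and only if
\[
\Delta(\a):=\sup_{y\ge x}\big\{G_0(x)-G_0(y)-K+\a\E[v_1(x-D)-v_1(y-D)]\big\}>0 .
\]
The function $\Delta$ is convex. If $\Delta(0)\le0$, then $\Delta(\a)>0$ implies $\Delta(\gamma)>0$ for $\gamma>\a$. If $\Delta(0)>0$, then $x<\sigma_1$. Let $y$ minimize the convex function $G_0$. By \eqref{eq:sS}, $v_1$ is nonincreasing on $(-\infty,y]$, so $\Delta(\a)\ge\Delta(0)>0$ for all $\a$. Thus $\sigma_2$ is nondecreasing.
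\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
(i) Let $\beta:=\a-w$. We may assume that $\beta>\a^*$ and apply Lemma~\ref{lm:bounds}. Since $\a^{n-1}\ge w>\a^{N-1}$, we have $N-1\ge n$. Suppose that $\sigma_N(\a)<s$. Then $V_N(s)=W_N(s)$, and statements (i) and (iii) of the lemma give
\[
V_N(s)=\a\E[V_{N-1}(s-D)]\le\a V_{N-1}(s)\le\a V_N(s)+\ve_N .
\]
So $V_N(s)\le\ve_N/a$. On the other hand, statement (ii) and \eqref{eq:margin} give
\[
V_N(s)\ge W_N(S)-K\ge wM-\ve_N .
\]
Thus $w\le2\ve_N/(aM)=10\a^{N-1}/a^2$, which contradicts the definition of $w$.

(ii) If $\a\le\a^*$, then $\sigma_N(\a)=-\infty$. Otherwise, apply Lemma~\ref{lm:bounds} with $\beta=\a$. Let $x:=\sigma_N(\a)$. In view of Theorem~\ref{thm:mono}, we may assume that $x>s$. Let $z>x$ maximize $W_N$, and put $\eta:=\ell_\a(x)$. By \eqref{eq:sS},
\begin{equation}\label{eq:gap}
V_N(z)-V_N(x)=W_N(z)-W_N(x)=K ,
\end{equation}
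and \eqref{eq:veinott} yields $\ell_\a(z)\ge\eta+aK$. So the smallest maximizer $y^*$ of $\ell_\a$ satisfies $y^*>x$ and $\eta+aK\le\ell_\a(y^*)\le K$. Since $U$ is strictly increasing on $[s,y^*]$, we have $y^*\le S$. By concavity, $(x-s)/(y^*-s)\le\eta/\ell_\a(y^*)\le1-a$. Therefore
\[
S-x\ge aQ .
\]

Next, $\eta\le2\ve_N$. For $N\ge n$, equality \eqref{eq:gap} and statements (ii) and (iv) of the lemma give $\eta\le U(x)\le2\ve_N$. For $N<n$ we have $\eta\le K\le\ve_n\le\ve_N$.

Let $\gamma:=\a+w$. Since $\ell_\a$ increases on $[s,x]$, we have $r_{x,\gamma}\ge r_{x,\a}\ge r_{s,\a}-\eta$ on $\R$. Hence $U_{x,\gamma}\ge U_{x,\a}\ge U-\eta/a$, and
\begin{align*}
U_{x,\gamma}(S)&=r_{x,\gamma}(S)+\gamma\E[U_{x,\gamma}(S-D)]\\
&\ge\ell_\a(S)-\eta+w\bc(S-x)+\gamma\E[U(S-D)]-\eta/a\\
&\ge K+waM-4\ve_N/a=K .
\end{align*}
Thus $J(x,\gamma)\ge K$, and $x\le\sigma_\infty(\gamma)$ by Lemma~\ref{lm:renewal}.
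\end{proof}

\section{Nonmonotonicity of finite-horizon reorder points}\label{sec:non}

This section shows that Theorem~\ref{thm:mono} extends to no other horizon. We start with a small example.

\begin{example}
Let $D\equiv1$, $K=99$, $\bc=1$, $h(x)=49x^++1001x^-$, and $\a\in[0.5,0.99]$. Starting from level $0$, it is optimal to have no backorders and to order for a whole number of periods. Hence
\begin{align*}
v_{2,\a}(0)&=\min\{100+100\a,\,150\}=150,\\
v_{3,\a}(0)&=\min\{100+150\a,\,150+100\a^2,\,200+49\a\}=150+100\a^2 .
\end{align*}
At $x\in(0,1)$ with three periods left, ordering costs $v_{3,\a}(0)-x$, and waiting costs $(1001+\a)(1-x)+150\a$. Therefore
\[
\sigma_3(\a)=1-\frac{149-150\a+100\a^2}{1000+\a}.
\]
At $x=0.905$ it is optimal to wait for $\a=0.5$, to order for $\a=0.75$, and to wait again for $\a=0.99$.
\end{example}

The next theorem shows that arbitrary patterns occur for all finite $N\ge3$ and near all discount factors in $(0,1)$.

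\begin{theorem}\label{thm:shape}
For every $\a_0\in(0,1)$ there exists $c>0$ with the following property. Let $N\ge3$ be an integer, $\delta:=c\,\a_0^N/N$, $I:=[\a_0-\delta,\a_0+\delta]$, and $\varphi\in C^2(I)$. Then $I\subset(0,1)$, and there exist numbers $x_0\in\R$, $\kappa>0$ and a model with bounded demand, $h(x)=c_+x^++c_-x^-$, and $\a^*<0$, such that
\[
\sigma_N(\a)=x_0+\kappa\varphi(\a),\qquad\a\in I .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\a_0\in(0,1)$ and $3\le N<\infty$, and let $c$ and $I$ be as in Theorem~\ref{thm:shape}.
\begin{enumerate}[(i)]
\item For every relatively open set $O\subset I$ there exist a model and a level $x_0$ such that, for $\a\in I$, ordering at $x_0$ at the first step is strictly better than not ordering if and only if $\a\in O$.
\item Let $d_N$ be the supremum of $\a_0-\beta$ over all models and all $\beta\in(0,\a_0)$ such that $\sigma_N(\beta)>\sigma_N(\a_0)$. Then
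\[
\frac{c\,\a_0^N}N\le d_N\le\frac{40\,\a_0^{N-1}}{(1-\a_0)^3}.
\]
In particular, $d_N^{1/N}\to\a_0$ as $N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take a smooth function $\varphi$ that is positive on $O$ and zero elsewhere. For the lower bound in (ii), take $\varphi(\a)=-\a$. If $\a_0-\beta>2w_N(\a_0)$, then $\beta+w_N(\beta)<\a_0-w_N(\a_0)$, and Theorems~\ref{thm:mono} and~\ref{thm:window} give $\sigma_N(\beta)\le\sigma_N(\a_0)$.
\end{proof}

We do not know whether the factor $1/N$ in (ii) can be removed.

The construction makes two kinds of orders almost equally good. With $N-1$ periods left, a large order is optimal, and its payoff is very sensitive to $\a$. With $N$ periods left, a smaller order is optimal. An increase of $\a$ then favors both ordering now and waiting one period for the large order. We make these two effects cancel, and prescribe the remainder through the cost of the smaller orders.

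Let $\theta\in(0,1/20)$ be a small number, depending only on $\a_0$. Put
\begin{gather*}
\e:=\theta/N,\qquad p:=1-2\e,\qquad q:=1-\e,\\
\ly:=1+\theta,\qquad\uy:=2-2\theta,\qquad K:=1+2\theta .
\end{gather*}
Let $d:=2-3\theta$ if $N$ is odd, and $d:=1-3\theta$ if $N$ is even. The demand will satisfy
\begin{equation}\label{eq:D}
\PR(D=1)=p,\qquad\PR(D=d)=\e,\qquad\PR(D\ge4)=\e .
\end{equation}
A \emph{menu} is a set $\Gamma=\{(\ly,\ly),(\uy,\bar\lambda)\}\cup\Gamma_0\subset\R^2$, where $\bar\lambda<\ly$ and $\Gamma_0$ is a compact subset of $(\ly,2-8\theta)\times(-\infty,\ly)$. For $\bc\in[0,1)$ let $k_1:=1$ and $k_t:=1+\a\bc$, $t\ge2$. Define recursively $e_t:=\max_\Gamma F_t$, where
\begin{equation}\label{eq:F}
F_t(y,\lambda):=\lambda-K+(k_t-1)y+\sum_{j=1}^{t-1}\a^j\E\big[(k_{t-j}(y-\bS_j)-e_{t-j})^+\big].
\end{equation}
In particular, $e_1=-\theta$. We use this recursion only when
\begin{equation}\label{eq:range}
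-2\theta<e_t<\theta,\qquad t=1,\ldots,N .
\end{equation}
Then demands in $[4,\infty)$ contribute nothing to \eqref{eq:F} for $y\le\uy$, so the numbers $e_t$ are the same for all distributions satisfying \eqref{eq:D}.

\begin{lemma}\label{lm:real}
For every menu and every $\bc\in(0,1)$ there exists a model with bounded demand, $h(x)=c_+x^++c_-x^-$, and $\a^*<0$, such that $\sigma_N(\a)=3+e_N/k_N$ for every $\a\in(0,1)$ satisfying \eqref{eq:range}.
\end{lemma}

\begin{proof}
Let $\psi(y):=y$ for $y\le\ly$. On $[\ly,\uy]$ let $\psi$ be the least concave function whose graph lies above $\Gamma$. It is nonincreasing there, and its slopes are bounded because the abscissas of $\Gamma_0$ stay away from $\uy$. Continue $\psi$ to the right of $\uy$ with a slope $-R$, where $R\ge2N$ is so large that $\psi$ is concave. Then $\psi(y)=y-(R+1)\E[(y-\xi)^+]$ for a random variable $\xi\in[\ly,\uy]$.

Let $D$ satisfy \eqref{eq:D} and be distributed as $\xi+3$ conditionally on $D\ge4$. Put
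\[
c_+:=R-\bc,\qquad c_-:=1+\bc+q(R+1)/\e .
\]
Then $c_->\bc$, so $\a^*<0$, and $h(x)=(R+1)x^+/\e-c_-x$. For $y\ge-1$, up to an additive constant,
\[
G_{0,\a}(y+3)=(\bc-c_-)y+\frac{R+1}\e\big(qy+\e\E[(y-\xi)^+]\big)=-\psi(y).
\]Let $s_t:=\sigma_t(\a)-3$, $u_0:=0$, and
\[
u_t(y):=G_{t-1,\a}(s_t+3)-G_{t-1,\a}(\max\{y,s_t\}+3).
\]
By \eqref{eq:G} and \eqref{eq:sS}, for a suitable constant the function $\widetilde W_t(y):=\mathrm{const}-G_{t-1,\a}(y+3)$ satisfies
\begin{equation}\label{eq:Wt}
\widetilde W_t(y)=\psi(y)+(k_t-1)y+\a\E[u_{t-1}(y-D)],\qquad y\ge-1 .
\end{equation}
We prove by induction on $t=1,\ldots,N$ that $s_t=e_t/k_t$, that the difference quotients of $u_t$ are at most $2t$, and that
\begin{equation}\label{eq:u}
u_t(y)=(k_ty-e_t)^++\a\E[u_{t-1}(y-D)],\qquad y\le\ly .
\end{equation}
Assume this for all smaller indices. For $y\le1/2$ we have $u_{t-1}(y-D)=0$. Thus $\widetilde W_t$ is concave on $(-\infty,1/2]$ and equals $k_ty$ on $[-1,1/2]$. Since $\uy-D\le\ly$, iterating \eqref{eq:u} gives $\widetilde W_t(y)=K+F_t(y,\psi(y))$ on $[-1,\uy]$. Hence $\widetilde W_t$ increases on $(-\infty,\ly]$. It decreases on $[\uy,\infty)$, because $-R+1+2(t-1)<0$.

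The function $F_t$ is convex and increases in $\lambda$. The graph of $\psi$ over $[\ly,\uy]$ lies above $\Gamma$ and in its convex hull. Therefore $\max\widetilde W_t=K+e_t$, and $s_t=e_t/k_t$. So $u_t=0$ to the left of $s_t$, and $u_t=\widetilde W_t-e_t$ to the right of it. The other two claims now follow from \eqref{eq:Wt}.
\end{proof}

Let $p_1:=\PR(D\le1)$, $p_2:=\PR(\bS_2<\uy)$, and $\mu:=\E[D\mid D\le1]$. Then $(p_1,p_2)=(p,0)$ for odd $N$, and $(p_1,p_2)=(q,q^2-p^2)$ for even $N$. For a compact interval $I'$ and $A\in C^2(I')$ with $A''>0$, consider the arc
\begin{equation}\label{eq:arc}
\Gamma_0:=\big\{\big(\mu+A'(\gamma)/p_1,\ K+A(\gamma)-\gamma A'(\gamma)\big):\gamma\in I'\big\}.
\end{equation}
With the convention $k_0:=e_0:=0$, put for $t\ge2$
\begin{align*}
\gamma_t&:=\a k_{t-1}+\a\bc/p_1,\\
B_t&:=\bar\lambda-K+\a\bc\uy+\a k_{t-1}\E[(\uy-\bS_1)^+]+\a^2k_{t-2}\E[(\uy-\bS_2)^+].
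\end{align*}

\begin{lemma}\label{lm:three}
Suppose that \eqref{eq:arc} and $\bar\lambda$ define a menu, $t\ge2$, $\gamma_t\in I'$, and $e_1,\ldots,e_{t-1}\in(-2\theta,\theta)$. Then $e_t=\max\{X_t,Y_t,Z_t\}$, where
\begin{align*}
X_t&:=A(\gamma_t)+\a\bc\mu-\a p_1e_{t-1},\\
Y_t&:=B_t-\a qe_{t-1}-\a^2p_2e_{t-2},\\
Z_t&:=-\theta+\a\bc\ly+\a k_{t-1}p_1(\ly-\mu)-\a p_1e_{t-1}.
\end{align*}
\end{lemma}

\begin{proof}
The values of $\bS_1,\bS_2,\ldots$ below $2$ are $1$ and $2-3\theta$ for odd $N$. For even $N$ they are $1-3\theta$, $1$, $2-6\theta$, and $2-3\theta$. So, if $y\in[\ly,2-8\theta]$ or $y=\uy$, then $y-\bS_j$ is either at least $\theta$ or at most $-2\theta$. Therefore the $j$th expectation in \eqref{eq:F} equals
\[
k_{t-j}\E[(y-\bS_j)^+]-e_{t-j}\PR(\bS_j<y).
\]
This gives $F_t(\uy,\bar\lambda)=Y_t$ and $F_t(\ly,\ly)=Z_t$. At the point of $\Gamma_0$ with parameter $\gamma$ it gives
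\[
F_t=A(\gamma)+A'(\gamma)(\gamma_t-\gamma)+\a\bc\mu-\a p_1e_{t-1}.
\]
Since $A$ is convex, the maximum over $\gamma$ is $X_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
Let $\a_1:=(1+\a_0)/2$ and $c:=\theta^3$, so that $\delta=\theta^2\e\a_0^N$. Let $I':=[\a_0-2\delta,\a_0+2\delta]$, which lies in $(\a_0/2,\a_1)$ for small $\theta$. The constants in $O(\cdot)$ depend only on $\a_0$. We shall choose $A$, $\bar\lambda$, and $\bc$ so that the maximum in Lemma~\ref{lm:three} follows the alternating rule
\begin{equation}\label{eq:alt}
e_1=-\theta,\qquad e_t=\begin{cases}X_t&\text{if $N-t$ is even},\\ Y_t&\text{if $N-t$ is odd},\end{cases}\qquad t=2,\ldots,N .
\end{equation}
Until the end of the proof, $e_t$ denotes the solution of the linear recursion \eqref{eq:alt}.

\emph{Step 1: making $e_N$ constant for $\bc=0$.} In this case $\gamma_t=\a$, and every $B_t$ used in \eqref{eq:alt} equals
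\[
B(\a):=\bar\lambda-K+\a\E[(\uy-\bS_1)^+]+\a^2\E[(\uy-\bS_2)^+].
\]
Choose $\bar\lambda$ so that $B(\a_0)=0$. We have $B'=1+O(\theta)$ and $B''=O(\theta)$. For odd $t\le N-2$, rule \eqref{eq:alt} gives
\begin{equation}\label{eq:two}
e_{t+2}=\rho e_t+\begin{cases}A-\a pB,\quad\rho:=\a^2pq,&\text{if $N$ is odd},\\ B-\a qA,\quad\rho:=\a^2p^2,&\text{if $N$ is even}.\end{cases}
\end{equation}
Let $m:=\lfloor(N-1)/2\rfloor\ge1$ and $\Sigma:=1+\rho+\cdots+\rho^{m-1}$. Then
\[
e_N=P\cdot(A-\chi B)+\theta H,
\]
where
\[
\begin{array}{llll}
P=\Sigma,&\chi=\a p,&H=-\rho^m,&\text{if $N$ is odd},\\[2pt]
P=1+\a^2q^2\Sigma,&\chi=\a q\Sigma/P,&H=\a q\rho^m,&\text{if $N$ is even}.
\end{array}
\]
On $[0,\a_1]$ we have $P\ge1$, and the functions $P,\chi,H$ and their first two derivatives are bounded uniformly in $N$ and $\theta$. Moreover, on $(0,\a_1]$,
\begin{equation}\label{eq:chi}
\a/3\le\chi\le\a,\qquad\chi'\ge(1-\a^2)/9 .
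\end{equation}
For odd $N$ this is obvious. For even $N$ the bounds on $\chi$ follow from $1\le\Sigma\le1/(1-\a^2q^2)$. To bound $\chi'$, write $1/\chi=1/g+\a q$ with $g:=\a q\Sigma$. Since
\[
g'=q\sum_{j<m}(2j+1)\rho^j=q\sum_{i,j<m}\rho^{\max\{i,j\}}\ge q\Sigma^2,
\]
we obtain $\chi'=\chi^2(g'/g^2-q)\ge\chi^2(\a^{-2}-1)\ge(1-\a^2)/9$.

Define on $[0,\a_1]$ the smooth function
\[
A_0:=\chi B+\theta\,\frac{H(\a_0)-H}P .
\]
For $A=A_0$ we have $e_N\equiv\theta H(\a_0)$. Since $A_0(\a_0)=B(\a_0)=0$, on $I'$
\[
A_0=O(\delta),\quad B=O(\delta),\quad A_0'=\chi+O(\theta),\quad A_0''=2\chi'+O(\theta).
\]
The points of the arc \eqref{eq:arc} are $(1+\chi(\gamma),\,1-\gamma\chi(\gamma))+O(\theta)$, and $\bar\lambda=1-\a_0+O(\theta)$. By \eqref{eq:chi}, for small $\theta$ we have $A_0''>0$ on $I'$, and we obtain a menu.

\emph{Step 2: the alternating rule is strictly optimal for $\bc=0$, $A=A_0$, and $\a\in I$.} By \eqref{eq:alt} and \eqref{eq:two},
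\[
e_{2j+1}=-\theta\rho^j+O(\delta),\qquad e_{2j+2}=\theta\a q\rho^j+O(\delta).
\]
For small $\theta$ we have $(\a p)^N\ge\a_0^N(1-N\delta/\a_0-2\theta)\ge\a_0^N/2$. Hence \eqref{eq:range} holds, and
\begin{equation}\label{eq:sign}
(-1)^te_t\ge\theta\a_0^N/3=\delta/(3\theta\e),\qquad t=1,\ldots,N .
\end{equation}
Since $p_1(\ly-\mu)\le\theta+3\theta\e$, we have $X_t-Z_t\ge(1-\a_0)\theta-O(\theta^2)>0$. Next,
\[
Y_t-X_t=O(\delta)-\begin{cases}
\a\e\,e_{t-1}&\text{if $N$ is odd},\\
\a^2p_2\,e_{t-2}&\text{if $N$ is even and }t\ge3,\\
\a^2\E[(\uy-\bS_2)^+]&\text{if $N$ is even and }t=2.
\end{cases}
\]
For even $N$ we have $p_2\ge\e$ and $\E[(\uy-\bS_2)^+]\ge\e\theta$. In all three cases the subtracted term has absolute value at least $\a^2\delta/(3\theta)$, so for small $\theta$ it determines the sign. By \eqref{eq:sign}, $X_t>Y_t$ if $N-t$ is even, and $Y_t>X_t$ if $N-t$ is odd. All restrictions on $\theta$ depend only on $\a_0$, and we now fix $\theta$.

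\emph{Step 3: introducing $\bc>0$ and $\varphi$.} Keep $\bar\lambda$ fixed, and extend $\varphi$ to a function in $C^2[0,\a_1]$. We have $\gamma_t=\gamma_3=\gamma_2+\a^2\bc$ for $t\ge3$. So, for general $\bc$ and $A$, rule \eqref{eq:alt} gives
\[
e_N=P_1\,A(\gamma_3)+P_2\,A(\gamma_2)+E(\a,\bc),
\]
where the polynomial $E$ does not depend on $A$, and $P_1=P-P_2$. For odd $N$ we have $P_2=0$, and for even $N$ we have $P_2=\a^2q^2\rho^{m-1}$. Thus $P_1\ge1$, and $\nu:=P_2/P_1\in[0,\a_1^2]$.

Regard $\gamma_2$ and $\gamma_3$ as increasing functions of $\a$, and let $\tau:=\gamma_3^{-1}\circ\gamma_2$. This function maps $[0,\a_1]$ into itself, and it tends to the identity in $C^2$ as $\bc\to0$. In terms of $f:=A\circ\gamma_3$, the equation
\begin{equation}\label{eq:target}
e_N=k_N\big(\theta H(\a_0)+\kappa\varphi\big)
\end{equation}
takes the form $f+T_{\bc}f=g_{\bc,\kappa}$. Here $T_{\bc}f:=\nu\cdot(f\circ\tau)$, and $g_{\bc,\kappa}\to g_{0,0}$ in $C^2[0,\a_1]$ as $(\bc,\kappa)\to0$. By Step 1, $A_0$ solves this equation for $\bc=\kappa=0$.

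Equip $C^2[0,\a_1]$ with the norm $\sum_{i=0}^2L^{-i}\|f^{(i)}\|_\infty$. By the product and chain rules, $\|T_{\bc}\|\le\a_1<1$ for a sufficiently large $L$ and all small $\bc$. Hence the equation has a solution $f$, and
\[
f-A_0=(1+T_{\bc})^{-1}\big(g_{\bc,\kappa}-g_{0,0}-(T_{\bc}-T_0)A_0\big)\to0\quad\text{in }C^2
\]
as $(\bc,\kappa)\to0$. Therefore $A:=f\circ\gamma_3^{-1}\to A_0$ in $C^2(I')$.

Steps 1 and 2 established finitely many strict inequalities on compact sets. They remain valid for sufficiently small $\bc>0$ and $\kappa>0$. For such $\bc$ and $\kappa$, we have $A''>0$ on $I'$, and the arc \eqref{eq:arc} defines a menu. Moreover, for all $\a\in I$ we have $\gamma_t\in I'$, inequalities \eqref{eq:range} hold, and \eqref{eq:alt} selects the largest of $X_t,Y_t,Z_t$. By Lemma~\ref{lm:three} and induction on $t$, the solution of \eqref{eq:alt} is the solution of \eqref{eq:F}. Lemma~\ref{lm:real} and \eqref{eq:target} now give a model with $\sigma_N(\a)=3+\theta H(\a_0)+\kappa\varphi(\a)$ for all $\a\in I$.
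\end{proof}

\end{document}
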